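# When is it better to set goals more often? Comparing clocks in feudal hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feudal hierarchy, a clock determines when the high level may set a new goal. We ask when one clock attains at least the optimal value of another in every discounted hierarchy with at most $n$ states. Episode lengths are independent of the trajectory, and the low-level policy is the same under both clocks. We give an exact criterion and apply it to geometric and fixed lengths. For $2\le n\le T+1$, terminating with probability $p$ per step is never worse than terminating every $T$ steps if and only if $p\ge n/(T+1)$. A fixed length $S$ is never worse than all sufficiently large fixed lengths if and only if $S$ has no prime factor at most $n$. When all its prime factors are at least $2n$, the last exception has length of order $n^2S$.

## 1 Introduction

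In feudal reinforcement learning [4], a high-level agent chooses a goal and a low-level agent pursues it until its episode ends. Carvalho, Melo and Santos [3] proved stability and convergence for such hierarchies when episode lengths are geometric. They observe that implementations often use a fixed length, and argue that the two settings are close. Later convergence theory adopts the fixed length [10]. These results describe the limit of learning under a given rule for ending episodes. They do not say which rule has the better limit.

One expects more frequent decisions to help, and they do when the faster agent can imitate the slower one by ignoring some of its opportunities. Usually it cannot. An agent that decides at geometric times may miss step $T$, and one that decides every $S$ steps misses it unless $S$ divides $T$.

In this work, we compare the laws of episode lengths, which we call clocks, for a common low-level policy and the discounted return of the environment. We contribute by (i) characterizing when one clock is at least as good as another on all hierarchies with at most $n$ states, and showing that imitation is the only guarantee when $n$ is unbounded; (ii) finding the exact rate at which a geometric clock overtakes a fixed clock or, more generally, a clock with nondecreasing hazard rate that can last $n-1$ steps; (iii) determining which fixed clocks overtake all sufficiently slow ones. In (iii), the required ratio of frequencies has order $n^2$ when the shorter length has no prime factor below $2n$. The guarantees in (ii) and (iii) have no error term and need no mixing assumption.

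## 2 Background

We consider finite Markov decision processes $(\mathcal X,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$. Inequalities between vectors or matrices are entrywise.

For a nonnegative sequence $f$ on $\mathbb N_0$, we write $|f|=\sum_t f(t)$ and $f^\epsilon(t)=e^{-\epsilon t}f(t)$. Convolution is denoted by $*$, and $\exp_* f=\sum_{j\ge0}f^{*j}/j!$.

Let $W$ be a nonnegative square matrix. The weight of a path is the product of the entries along it. We use the following sequences:

- $f_{xy}(t)=W^t(x,y)$, and $u_w=f_{ww}$;
- $\phi_{xw}(t)$, the weight of paths from $x$ that first meet $w$ at time $t\ge0$;
- $F_w(t)$, the weight of excursions of length $t\ge1$, that is, paths from $w$ that first return to $w$ at time $t$.

Then $f_{xw}=\phi_{xw}*u_w$ and $u_w=\sum_{j\ge0}F_w^{*j}$. We call $W$ *transient* if its spectral radius is below $1$. In that case $|u_w|=1/(1-|F_w|)$.

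We recall two classical facts. The first is the loop-erasure formula, a form of Cramer's rule (see [7, Chapter 9]):
$$\sum_t f_{xy}(t)z^t=\sum_\eta W(\eta)z^{|\eta|}\,\frac{\det(I-zW_{\eta^c})}{\det(I-zW)}. \tag{1}$$
Here $\eta$ ranges over the self-avoiding paths from $x$ to $y$, with weight $W(\eta)$ and length $|\eta|$, and $W_{\eta^c}$ is the submatrix on the states outside $\eta$.

The second is Kneser's theorem [14]. For nonempty subsets $D,E$ of a finite abelian group $G$, it gives $|E+D|\ge|E+K|+|D+K|-|K|$, where $K$ is the stabilizer of $E+D$. If $D$ contains $0$ and generates $G$, then either $K=G$ or $D$ meets two cosets of $K$. For such $D$, therefore,
$$|E+D|\ge\min\{|G|,\ |E|+|D|/2\}. \tag{2}$$

## 3 Feudal hierarchies with a clock

**Low level.** A *hierarchy* consists of a Markov decision process, a finite goal space $\Omega$ and a stationary low-level policy $\pi^l$ on $\mathcal X\times\Omega$. Each goal $\omega$ induces a stochastic matrix $P_\omega$ and a reward vector $r_\omega$. We keep $\pi^l$ unchanged when comparing clocks.

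A *clock* is a probability law $\mu$ on $\{1,2,\dots\}$, with generating function $\hat\mu(z)=\sum_t\mu(t)z^t$. Episode lengths are drawn from $\mu$ independently of each other and of the trajectory, and are not announced in advance. The clock $\mathrm{Fix}(T)$ is concentrated on $T$. The clock $\mathrm{Geo}(p)$, with $p\in(0,1]$, gives probability $p(1-p)^{t-1}$ to $t$.

**High level.** We discount per primitive step, so all clocks are judged by the same return. With $W_\omega=\gamma P_\omega$ and $v_\omega=(I-W_\omega)^{-1}r_\omega$, the backup for goal $\omega$ is
$$B_{\mu,\omega}V=\mathbb E_{\tau\sim\mu}\Big[\sum_{t<\tau}W_\omega^tr_\omega+W_\omega^\tau V\Big]=V+\big(I-\hat\mu(W_\omega)\big)(v_\omega-V). \tag{3}$$
The operator $B_\mu=\max_\omega B_{\mu,\omega}$ is a monotone contraction. Its fixed point $V_\mu$ is the optimal high-level value.

The high-level process of [3] discounts by $\gamma^h$ per decision, but it is an instance of this model. Its Bellman equation is $Q_\omega=r_\omega+\gamma P_\omega Q_\omega+pV$, with $p=(1-\gamma)\gamma^h$. Substituting $Q'_\omega=Q_\omega-pV$ shows that $(1-p)V$ is the value of $\mathrm{Geo}(p)$ at discount factor $\gamma/(1-p)$.

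**Order on clocks.** We write $\mu\succeq_{n,\gamma}\nu$ if $V_\mu\ge V_\nu$ in every hierarchy with $|\mathcal X|\le n$ and discount factor $\gamma$. We write $\mu\succeq_n\nu$ if this holds for all $\gamma$, and $\mu\succeq\nu$ if it holds for all $n$ and $\gamma$.

### 3.1 Example of a hierarchy that prefers a slower clock

An ant faces a wind that alternates between tailwind and headwind. Under the goal *move*, it earns $1$ in a tailwind and $-1$ in a headwind. Under the goal *stand*, it earns $0$. Start in a tailwind.

With $\mathrm{Fix}(2)$, every episode contains both winds, and the optimal value is $1/(1+\gamma)$. With $\mathrm{Fix}(T)$ for odd $T$, moving for one episode and then standing already earns $(1+\gamma^T)/(1+\gamma)$. Deciding every two steps is thus worse than deciding every $T$ steps, however large the odd number $T$ is.

## 4 Comparison of clocks

For clocks $\mu$ and $\nu$, define on the open unit disc
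$$c(z)=\frac{1-\hat\nu(z)}{1-\hat\mu(z)}=\sum_{t\ge0}c_tz^t .$$

**Theorem 1 (Comparison of clocks).** *For any clocks $\mu$ and $\nu$:*

1. *$\mu\succeq_{n,\gamma}\nu$ if and only if $c(\gamma P)\ge0$ for every stochastic matrix $P$ of size at most $n$.*
2. *If $\mu\succeq_{n,\gamma}\nu$, then $c_t\ge0$ for all $t\le n-2$.*
3. *$\mu\succeq\nu$ if and only if all $c_t$ are nonnegative. Equivalently, $\nu$ is the law of the decision time of $\mu$ selected by some randomized stopping rule.*

*Proof.*

1. By (3),
$$B_{\nu,\omega}V-V=c(W_\omega)\,(B_{\mu,\omega}V-V).$$
Suppose that all $c(W_\omega)$ are nonnegative. Taking $V=V_\mu$ gives $B_\nu V_\mu\le V_\mu$, and iteration gives $V_\nu\le V_\mu$.

   Conversely, suppose that $c(W)(x,y)<0$ for $W=\gamma P$. Take two actions, both with transition matrix $P$. Action $0$ pays nothing, and action $1$ has reward vector $-(I-W)(I-\hat\mu(W))^{-1}\mathbf 1_y$. Goal $\omega\in\{0,1\}$ plays action $\omega$. Then $B_{\mu,0}0=0$ and $B_{\mu,1}0=-\mathbf 1_y$, so $V_\mu=0$. Goal $0$ ensures $V_\nu\ge0$. Hence $V_\nu(x)\ge(B_{\nu,1}0)(x)=-c(W)(x,y)>0$.

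2. For the deterministic chain $0\to1\to\dots\to t+1$, absorbed at $t+1$, we have $c(\gamma P)(0,t)=c_t\gamma^t$.

3. The first equivalence follows from 1 and 2. The coefficients are determined by $c_0=1$ and $c_t+\nu(t)=(\mu*c)(t)$ for $t\ge1$. If they are nonnegative, stop on reaching $t$ with probability $\nu(t)/(\nu(t)+c_t)$. By induction, we continue from $t$ with probability $c_t$ and stop there with probability $\nu(t)$. Conversely, for any stopping rule with law $\nu$, the probabilities of reaching $t$ and continuing satisfy the same recursion, so they equal $c_t$. ∎

For a final remark, $c_1=\mu(1)-\nu(1)$. Hence $\mathrm{Fix}(T)\succeq_{3,\gamma}\mathrm{Geo}(p)$ fails for every $T\ge2$, however small $p$ is. The opposite comparison behaves differently.

## 5 When a geometric clock is better

Write $\bar\nu(t)=\sum_{s\ge t}\nu(s)$. The hazard rate of $\nu$ is $\nu(t)/\bar\nu(t)$, defined where $\bar\nu(t)>0$. It is nondecreasing for fixed clocks and for the shifted geometric clocks mentioned in [3].

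**Theorem 2 (Geometric threshold).** *Let $n\ge2$ and $b_t=\binom t{n-1}$.*

1. *Suppose that $\nu$ has nondecreasing hazard rate and $\bar\nu(n-1)>0$. Then $\mathrm{Geo}(p)\succeq_{n,\gamma}\nu$ if and only if*
$$p\ \ge\ \frac{\sum_{t\ge1}\nu(t)\,b_t\gamma^t}{\sum_{t\ge1}\bar\nu(t)\,b_t\gamma^t}.$$
2. *For $T\ge n-1$, $\mathrm{Geo}(p)\succeq_n\mathrm{Fix}(T)$ if and only if $p\ge n/(T+1)$.*

The number of states enters through a discrete counterpart of the steepest increase property of phase-type densities [15].

**Lemma 1.** *Let $W\ge0$ have size at most $n$ and spectral radius at most $1$. For integers $1\le d\le t+1$,*
$$W^t\le\frac nd\sum_{t-d<s\le t}W^s .$$

*Proof.* It suffices to treat $d=t+1$, since the other cases follow on multiplying by a power of $W$. We have $u_w(j)\le1$, because $u_w(j)^k\le u_w(jk)$ and the spectral radius is at most $1$. Also $\phi_{xw}*f_{wy}\le f_{xy}$, since the left side counts the paths that visit $w$. Therefore
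$$(t+1)f_{xy}(t)=\sum_w(f_{xw}*f_{wy})(t)=\sum_w(u_w*\phi_{xw}*f_{wy})(t)\le n\sum_{s\le t}f_{xy}(s).\qquad∎$$

*Proof of Theorem 2.*

1. Here $c_0=1$ and $c_t=p\bar\nu(t)-\nu(t)$ for $t\ge1$. Put $\beta_t=\gamma^tc_t$. The stated condition is $\sum_{t\ge1}\beta_tb_t\ge0$.

   For necessity, let $P$ move from $i$ to $i+1$ with probability $\epsilon$ and otherwise stay, with state $n$ absorbing. Then $P^t(1,n)/\epsilon^{n-1}$ is at most $b_t$ and tends to $b_t$ as $\epsilon\to0$. Theorem 1 and dominated convergence give the condition.

   For sufficiency, let $P$ be stochastic of size at most $n$. The diagonal entries of $c(\gamma P)$ are at least $1-\hat\nu(\gamma)>0$. For $x\ne y$, put $A_t=\sum_{s\le t}P^s(x,y)$. Summation by parts gives
$$c(\gamma P)(x,y)=\sum_{t\ge1}(\beta_t-\beta_{t+1})A_t. \tag{4}$$
By the hazard assumption, $(\beta_t)_{t\ge1}$ decreases while it is positive and stays nonpositive afterwards. The condition forces $\beta_{n-1}\ge0$. Thus $\beta_1\ge\dots\ge\beta_{n-1}$, and the terms of (4) with $t<n-1$ are nonnegative.

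   Lemma 1 gives $(t+1-n)A_t\le(t+1)A_{t-1}$. Hence $A_t/\binom{t+1}n$ is nonincreasing for $t\ge n-1$. By Abel summation, it suffices to prove that, for each $m\ge n-1$,
$$\sum_{t=n-1}^m(\beta_t-\beta_{t+1})\binom{t+1}n=\sum_{t=1}^m(\beta_t-\beta_{m+1})b_t\ \ge\ 0 .$$
If $\beta_{m+1}>0$, every term is nonnegative. Otherwise $\beta_t\le0$ for all $t>m$, and the sum is at least $\sum_{t\ge1}\beta_tb_t\ge0$.

2. For $\mathrm{Fix}(T)$ the threshold is $b_T/\sum_{t\le T}b_t\gamma^{t-T}$. As $\gamma\uparrow1$, it increases to $\binom T{n-1}/\binom{T+1}n=n/(T+1)$. ∎

## 6 When a shorter fixed clock is better

If $S$ divides $T$, then $\mathrm{Fix}(S)\succeq\mathrm{Fix}(T)$ by imitation. We now ask when a large ratio $T/S$ is enough on its own.

**Theorem 3 (Threshold for fixed clocks).** *Let $S\ge2$ have least prime factor $q$.*

1. *If $q\le n$ and $q\nmid T$, then $\mathrm{Fix}(S)\succeq_{n,\gamma}\mathrm{Fix}(T)$ fails for every $\gamma$.*
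2. *If $q>n$, then any $S$ consecutive positive integers not exceeding $n^2S/23$ include a $T$ for which $\mathrm{Fix}(S)\succeq_n\mathrm{Fix}(T)$ fails.*
3. *There is an absolute constant $C$ such that, if $q>n$, then $\mathrm{Fix}(S)\succeq_n\nu$ for every clock $\nu$ supported on lengths*
$$T\ge C\,\frac q{q-n}\,n^2S .$$

*Proof of assertions 1 and 2.* Here $c(z)=(1-z^T)/(1-z^S)$. For $W=\gamma P$,
$$c(W)(x,y)=\sum_{k\ge0}f_{xy}(kS)-\sum_{k\ge0}f_{xy}(T+kS). \tag{5}$$

1. Take the rotation $x\mapsto x+1$ on $\mathbb Z_q$, with $x=0$ and $y=T$. The first sum in (5) vanishes and the second is positive.

2. Since $n$ and $S$ are coprime, there are integers $b,j$ with $bS+1=jn$. Then $\xi=e^{2\pi ij/S}$ is a primitive $S$-th root of unity. On $\mathbb Z_n$, let $P$ add $b+1$ with probability $1/S$ and add $b$ otherwise. Put $\alpha=2\pi/n$, and let $\lambda$ be the eigenvalue of $P$ for $x\mapsto e^{i\alpha x}$. If $Z_t$ is binomial with parameters $t$ and $1/S$, then
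$$\lambda^t=\xi^t\,\mathbb E e^{i\alpha(Z_t-t/S)},\qquad\text{so}\qquad|\lambda^t-\xi^t|\le\frac{\alpha^2t}{2S}.$$
Suppose that $c(\gamma P)\ge0$ for all $\gamma$. Its row sums are $c(\gamma)$, so $|c(\gamma\lambda)|\le c(\gamma)$. Letting $\gamma\uparrow1$ gives $|1-\lambda^T|\le(T/S)|1-\lambda^S|$. Consequently
$$|1-\xi^T|\le\alpha^2T/S\le4\pi^2/23<\sqrt3 .$$
Among any $S$ consecutive values of $T$, one has $|1-\xi^T|\ge\sqrt3$. ∎

For assertion 3, we must show that (5) is nonnegative. Assume $q>n$ and set
$$\delta=1-n/q,\qquad H=\lceil5000\,nS/\delta\rceil,\qquad N=16H,\qquad L=2nN .$$
From now on, congruences are modulo $S$, and $W$ is any transient nonnegative matrix of size at most $n$. For a summable $f\ge0$, define
$$f[a]=\sum_{t\equiv a}f(t),\qquad\Delta(f)=|f|-S\min_af[a].$$
Thus $\Delta$ is an unnormalized separation distance from the uniform law [1]. It is homogeneous, subadditive and unchanged by shifts. Writing $f[\cdot]$ as a constant plus a nonnegative function of mass $\Delta(f)$ gives
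$$\Delta(f)\le|f|,\qquad\Delta(g*f)\le\Delta(g)\Delta(f),\qquad(g*f)[a]-(g*f)[0]\le\Delta(f)\max_bg[b]. \tag{6}$$

We need three lemmas. The first bounds hitting times modulo $S$. The second bounds $\Delta(f_{xy})$ by the weight of short paths. The third compares residue classes within a bounded time window.

**Lemma 2.** *Let $Y_j$ be the sum of $j$ independent copies of a positive integer random variable $\tau$, and let $k=\lceil S/(64n)\rceil$. Suppose that*

(a) *$\sum_{j=0}^{k-1}\mathbb P(Y_j\equiv0)\le3$;*

(b) *$\mathbb P(d\text{ divides }\tau)\le1-\delta$ for every divisor $d>1$ of $S$.*

*Then the walk reaches any residue from any other in at most $H$ steps in expectation.*

*Proof.* By (b), the walk on $\mathbb Z_S$ is irreducible. Its stationary law is uniform, so its mean return time is $S$. Let $h(a)$ be the mean hitting time of $0$ from $a$, with $h(0)=0$. Translation invariance and first-step analysis give
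$$h(a+b)\le h(a)+h(b),\qquad\mathbb Eh(a+\tau)=h(a)-1+S\,\mathbf 1_{a=0}.$$
By (a), $\mathbb Eh(Y_j)\le3S$ for $j\le k$. So $D=\{a:h(a)\le6S/\delta\}$ satisfies $\mathbb P(Y_j\in D)\ge1-\delta/2$ for $j\le k$. Taking $j=1$ and using (b) shows that $D$ generates $\mathbb Z_S$.

By the strong Markov property, (a) also holds with $0$ replaced by any residue. Hence $k/2\le3|D|$, and $|D|\ge S/(384n)$. By (2), every residue is a sum of $768n$ elements of $D$. Thus $h\le768n\cdot6S/\delta\le H$. ∎

Condition (b) holds for every law proportional to $F_w^\epsilon\mathbf 1_{<K}$, with $\epsilon\ge0$ and $K\le\infty$. To see this, absorb $e^{-\epsilon}$ into $W$, and let $W_0$ be $W$ with column $w$ set to zero. Then $F_w(t)=(W_0^{t-1}W)(w,w)$. For $t\ge d$, Lemma 1 gives
$$F_w(t)\le\frac nd\sum_{t-d<s\le t}F_w(s).$$
Now sum over the multiples $t<K$ of $d$, and use $d\ge q$.

**Lemma 3.** *For all $x,y$, we have $\Delta(f_{xy})\le2\sum_{t<L}f_{xy}(t)$.*

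*Proof.* We first show that $\Delta(u_w)\le H$. This is clear if $F_w=0$. Otherwise let $\tau$ have law $F_w/|F_w|$.

Condition (a) is trivial if $k=1$. If $k>1$, put $\theta=1-1/k$ and multiply row $w$ of $W$ by $\theta/|F_w|$. Excursions from $w$ now have total weight $\theta<1$, so the new matrix is still transient. Its return sequence is $u'(t)=\sum_j\theta^j\,\mathbb P(Y_j=t)$, with $|u'|=k$. Lemma 1 with $d=S$ gives
$$u'[0]\le1+\frac nS(k-1)\le\frac{65}{64}.$$
Since $\theta^j\ge1/e$ for $j<k$, condition (a) follows.

Let $\sigma$ be the first $j\ge0$ with $Y_j\equiv a$. Then $u_w[a]=\mathbb E[|F_w|^\sigma]\,u_w[0]$. In particular, $u_w[0]$ is the largest class sum, so it is at least $|u_w|/S$. Also $|F_w|^\sigma\ge1-\sigma/|u_w|$. Lemma 2 yields $S\,u_w[a]\ge|u_w|-H$, as claimed. Applied to $e^{-\epsilon}W$, this gives
$$\Delta(u_w^\epsilon)\le\min\{H,|u_w^\epsilon|\}\qquad(\epsilon\ge0). \tag{7}$$

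Now fix a path $\eta$ in (1). Since $-\log\det(I-zW)=\sum_{t\ge1}\operatorname{tr}(W^t)z^t/t$, the ratio of determinants is the generating function of $\exp_*\Lambda$, where
$$\Lambda(t)=\frac1t\sum_w\ell_w(t)\quad(t\ge1),\qquad\Lambda(0)=0 .$$
Here $\ell_w(t)$ is the weight of closed paths of length $t\ge1$ at $w$ that meet $\eta$. Cutting such a path after its first excursion that meets $\eta$ gives $\ell_w=\kappa_w*u_w$ for some $\kappa_w\ge0$. Since $\ell_w\le u_w$, we have $|\kappa_w|\le1$. Using $1/t=\int_0^\infty e^{-\epsilon t}d\epsilon$ with (6) and (7),
$$\Delta(\Lambda)\le\sum_w\int_0^\infty|\kappa_w^\epsilon|\min\{H,|u_w^\epsilon|\}\,d\epsilon. \tag{8}$$

Let $\epsilon_w\ge0$ be minimal with $|u_w^{\epsilon_w}|\le4H$. The function $\epsilon\mapsto1/|u_w^\epsilon|=1-|F_w^\epsilon|$ is positive and concave. So, if $\epsilon_w>0$, then $|u_w^{2\epsilon_w}|\ge2H$. As $|\kappa_w^\epsilon|$ is nonincreasing in $\epsilon$, the integral in (8) is at most
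$$2H\int_0^{\epsilon_w}|\kappa_w^\epsilon|\,d\epsilon+\int_{2\epsilon_w}^\infty|\kappa_w^\epsilon|\,|u_w^\epsilon|\,d\epsilon\ \le\ \int_0^\infty|\kappa_w^\epsilon|\,|u_w^{\epsilon+\epsilon_w}|\,d\epsilon .$$
Define $\Lambda_1(t)=t^{-1}\sum_w(\kappa_w*u_w^{\epsilon_w})(t)$ for $t\ge1$, and $\Lambda_1(0)=0$. We then have
$$\Delta(\Lambda)\le|\Lambda_1|,\qquad\Lambda_1\le\Lambda,\qquad\sum_tt\,\Lambda_1(t)\le4nH .$$
The compound Poisson law $e^{-|\Lambda_1|}\exp_*\Lambda_1$ has mean at most $4nH$. By (6) and Markov's inequality,
$$\Delta(\exp_*\Lambda)\le e^{\Delta(\Lambda)}\le e^{|\Lambda_1|}\le2\sum_{t\le8nH}(\exp_*\Lambda)(t).$$
Finally, sum over $\eta$ in (1), noting that $8nH+|\eta|<L$. ∎

**Lemma 4.** *For all residues $a,b$,*
$$\sum_{L\le t<2L,\ t\equiv a}W^t\ \le\ 1040\sum_{t<260L,\ t\equiv b}W^t .$$

*Proof.* Put $K=2L=4nN$ and $\tilde u_w=\sum_{j\ge N}F_w^{*j}$. We first prove that, for all $a,b$,
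$$(\tilde u_w\mathbf 1_{<K})[a]\le2\,(u_w\mathbf 1_{<129K})[b]. \tag{9}$$

We may assume that $F_w(t)>0$ for some $t<4n$, since otherwise the left side vanishes. Choose $\epsilon\ge0$ minimal such that the law proportional to $F_w^\epsilon\mathbf 1_{<K}$ has mean at most $64n$. If $\epsilon>0$, the mean equals $64n$. Let $\tau$ have this law, and put $\theta=|F_w^\epsilon\mathbf 1_{<K}|\le1$. A sequence of $j$ excursion lengths, each below $K$ and with sum $t$, has weight $\theta^je^{\epsilon t}$ times its probability.

The increasing sequence $Y_0,\dots,Y_{k-1}$ contains at most $1+Y_{k-1}/S$ multiples of $S$, and $\mathbb EY_{k-1}\le S$. So (a) holds, and Lemma 2 applies.

Let $G=(u_w\mathbf 1_{<K})[0]$. Cutting at the first $j\ge N$ with $Y_j\equiv a$ gives
$$(\tilde u_w\mathbf 1_{<K})[a]\le\theta^Ne^{\epsilon K}G .$$
For the other side of (9), let $\sigma$ be the first $j\ge N/2$ with $Y_j\equiv b$. We have three estimates:

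- $\mathbb P(\sigma>N)\le2H/N=1/8$, by Lemma 2.
- $\mathbb P(Y_N>128K)\le1/8$, since $\mathbb EY_N\le16K$.
- If $\epsilon>0$, then $Y_{N/2}$ has mean $8K$ and variance at most $8K^2$, so $\mathbb P(Y_{N/2}<K)\le8/49$.

With probability at least $1/2$, therefore, $Y_\sigma\le128K$ and $\theta^\sigma e^{\epsilon Y_\sigma}\ge\theta^Ne^{\epsilon K}$. Cutting at $\sigma$ gives $(u_w\mathbf 1_{<129K})[b]\ge\frac12\theta^Ne^{\epsilon K}G$, which proves (9).

Fix $x,y$ and put $g_w=\phi_{xw}*f_{wy}$. A path from $x$ to $y$ with $m_w$ visits to $w$ is counted $m_w$ times in $u_w*g_w$, and $(m_w-N)_+$ times in $\tilde u_w*g_w$. If its length is $t$, then $\sum_wm_w=t+1$. If moreover $t\ge L$, then $\sum_w(m_w-N)_+\ge L/2$. Hence, by (9),
$$\begin{aligned}\frac L2\sum_{L\le t<K,\ t\equiv a}f_{xy}(t)&\le\sum_w\sum_{s<K}g_w(s)\,(\tilde u_w\mathbf 1_{<K})[a-s]\\&\le2\sum_w\sum_{s<K}g_w(s)\,(u_w\mathbf 1_{<129K})[b-s]\\&\le2\sum_{t<130K,\ t\equiv b}(t+1)f_{xy}(t).\end{aligned}$$
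The conclusion follows from $t+1\le130K=260L$. ∎

*Proof of assertion 3.* The function $c$ is affine in $\nu$, so it suffices to treat $\nu=\mathrm{Fix}(T)$. Put $J=4\cdot2080\cdot261$, and suppose that $T\ge(J+260)L$. The stated bound with $C=10^{12}$ implies this. Write $f=f_{xy}$. By (5) and Theorem 1, we must show that
$$(f\mathbf 1_{\ge T})[T]\le f[0]. \tag{10}$$

For $j=1,\dots,J$, define $I_j=[jL,(j+1)L)$ and $I_j^+=[(j-1)L,(j+260)L)$. Let $\chi(t)$ be the fraction of the integers in $I_1\cup\dots\cup I_J$ that are at most $t$. Splitting a path at each of these times gives
$$\chi f=\sum_{j=1}^J\psi_j,\qquad\psi_j=\frac1{JL}\sum_w(f_{xw}\mathbf 1_{I_j})*f_{wy}.$$
By (6) and Lemma 3,
$$\psi_j[T]-\psi_j[0]\le\frac2{JL}\sum_{t<L}\sum_w\max_a(f_{xw}\mathbf 1_{I_j})[a]\;f_{wy}(t).$$
Choose any residue $b$. For each $t$, bound the maximum by Lemma 4 multiplied by $W^{(j-1)L}$, so that the times on its right side are congruent to $b-t$. Summing over $w$ joins the two paths, and we obtain
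$$\psi_j[T]-\psi_j[0]\le\frac{2080}J\,(f\mathbf 1_{I_j^+})[b].$$

For $j\le J/2$ we choose $b=0$, and note that $1-\chi\ge1/4$ on $I_j^+$. For $j>J/2$ we choose $b=T$, and note that $\chi\ge1/4$ on $I_j^+\subset[0,T)$. Each time belongs to at most $261$ of the intervals $I_j^+$. By the choice of $J$, summing over $j$ yields
$$(\chi f)[T]-(\chi f)[0]\le\big((1-\chi)f\big)[0]+(\chi f\mathbf 1_{<T})[T].$$
Since $\chi=1$ on $[T,\infty)$, this rearranges to (10). ∎

## 7 Discussion

**Extension to local goals.** The sufficiency argument in Theorem 1 treats each goal separately, and row $x$ of $c(W_\omega)$ involves only the states reachable from $x$ under $\omega$. The guarantees of Theorems 2 and 3 therefore hold in a finite environment of any size, provided that at most $n$ states are reachable from each starting state under each single goal.

**Dependence on the low level.** In our counterexamples, each goal prescribes one action. If the low level is rewarded for taking it, the same policy is optimal under every clock. The failures thus persist when the low level is retrained. The guarantees do not cover retraining that changes the low-level policy.

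**Comparison with previous results.** The interruption theorem [13] and Theorem 3 of Harutyunyan et al. [5] show that additional terminations improve a solution. They allow state-dependent termination, which we do not treat. Among clocks, the latter result compares $\mathrm{Geo}(p)$ with $\mathrm{Geo}(p')$ for $p\ge p'$, where imitation is possible. Work on action persistence and frame-skipping [6, 11] bounds the loss relative to deciding at every step. We are not aware of earlier thresholds that guarantee no loss when imitation is impossible.

Ordering clocks by their performance in all decision problems follows Blackwell's comparison of experiments [2]. The stopping-rule description in Theorem 1 is an elementary case of Rost's embedding theorem [12]. The matrix criterion is a variant of the problem of Loewy and London [9] on functions that preserve nonnegative matrices of a given size. Lemma 1 is a tool for which we claim no novelty. Besides its continuous-time counterpart [15], related growth bounds appear in horizon-free reinforcement learning [8, 16].

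## 8 Conclusion

For a common low-level policy and an unbounded number of states, a clock is always at least as good as another only when it can imitate it. With at most $n$ states, speed can replace imitation. For $2\le n\le T+1$, a geometric clock matches the fixed length $T$ exactly when its mean length is at most $(T+1)/n$. A fixed length matches all sufficiently long ones exactly when it has no prime factor at most $n$. If its prime factors are at least $2n$, the required ratio has order $n^2$.

We made no attempt to optimize the constant in Theorem 3. For $n<q<2n$, our upper and lower bounds also differ by the factor $q/(q-n)$, which is at most $n+1$. Future work could remove that factor and classify the individual pairs $(S,T)$ that share small prime factors.
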